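\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tp}{\mathsf T}
\begin{document}

\title{Synchronous Dynamics of a Lightly Loaded Asymmetric Hopfield Model near $k^2=\alpha$\\ over Polynomially Long Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the zero-temperature synchronous dynamics of a Hopfield network of $N$ neurons with $\alpha N$ binary patterns and Gaussian antisymmetric couplings of strength $k$. Singh calculated its order parameters for the first two time steps. We obtain the long-time behavior rigorously when $\alpha$ is small, $k^2/\alpha$ is close to one, and the initial overlap is not too close to $0$ or $1$. In this region the finite network follows the dynamical mean-field equations for $N^c$ steps with error at most $N^{-c}$, where $c>0$ is an absolute constant. The solution of these equations converges exponentially fast to a stationary retrieval state that does not depend on the initial overlap. This state is not a fixed point: a fraction close to $(4/\pi^2)\exp[-1/(\alpha+k^2)]$ of the neurons flips at every step. The same proof justifies the equations at every fixed time for all $\alpha,k>0$. For small $\alpha+k^2$, any ratio $k^2/\alpha$, and an initial overlap that is not too small, we also find the retrieval error to leading order, uniformly over all times $t\ge3$.
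\end{abstract}
\maketitle

\section{Introduction}

The Hopfield model \cite{hop} has an energy function because its synapses are symmetric. Once the symmetry is broken, retrieval has to be studied through the dynamics itself. A simple way to break it is to add a random antisymmetric matrix of strength $k$ to the Hebbian matrix of $\alpha N$ patterns. The fixed points of this model were counted in Ref.~\cite{scd}. Singh \cite{singh} applied the generating functional method of Gardner, Derrida and Mottishaw \cite{gdm} to its synchronous dynamics and obtained the overlap after one and two steps. For later times, including the times of convergence to fixed points, that work relies on simulations of 500 neurons.

The form of the mean-field equations at later times is well understood for the symmetric Hopfield model \cite{coolen} and for Gaussian couplings of any symmetry \cite{eo,sd}. A single neuron is driven by colored noise and by its own past. These equations are usually solved numerically. In the extremely diluted asymmetric network \cite{dgz} the dependence on the past disappears. That model can be solved, and two trajectories that retrieve the same pattern remain a finite distance apart.

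Mathematical proofs of such equations mostly concern a fixed number of steps. They cover Lipschitz update rules in great generality \cite{bolt,bm,ccm,dandi}, and approximate message passing with discontinuous rules and Gaussian matrices \cite{rana}. Han \cite{han} allows a slowly growing number of steps for Lipschitz rules. Polynomially many steps have been reached for message passing in spiked Gaussian models \cite{lw}, where the self-interaction is cancelled by design, and for soft spherical Langevin dynamics \cite{cgs}, which can be diagonalized. The present model has a discontinuous rule, binary patterns and a self-interaction that is not cancelled. For $k=0$, Koml\'os and Paturi \cite{kp} and Burshtein \cite{bur} proved retrieval at small $\alpha$, with bounds on the residual error. We know of no earlier proof that identifies the overlap of a fully connected, extensively loaded Hopfield network over polynomially long times.

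In this paper we give such a proof for small $\alpha$ and $k^2/\alpha$ close to one. We show that the mean-field equations describe the network for $N^c$ steps, that their solution becomes stationary exponentially fast, and that a positive fraction of the neurons, which we calculate, keeps flipping. In this region the time needed to reach a fixed point, if one is ever reached, therefore grows at least as a power of $N$.

The proof has two main parts. The first is a contraction estimate for the order parameters on the whole time axis. The second is a comparison between the probabilities of entire trajectories for binary and for Gaussian patterns. It does not require individual trajectories to be stable. For Gaussian patterns we use Bolthausen's conditioning method \cite{bolt,bm} in its Gram--Schmidt form \cite{lu,lw}. The comparison uses a pointwise bound on densities, of the type studied by Bobkov and G\"otze \cite{bg}. The square-root instability that keeps the neurons flipping is the one familiar from the diluted model \cite{dgz}.

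Section~\ref{method} defines the model and the equations for its order parameters. The theorems are stated in Section~\ref{results} and discussed in Section~\ref{summary}. The proofs are in Appendices~\ref{appA}, \ref{appB} and \ref{appC}.

\section{Effective Single-Neuron Method}
\label{method}

Fix $\alpha,k>0$. The network stores $p$ patterns, $|p-\alpha N|\le1$, whose components $\xi_i^\mu$ are independent fair signs. Let $A$ be an independent antisymmetric matrix whose entries above the diagonal are independent centered Gaussians of variance $1/N$. The couplings and the dynamics are
\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu+kA_{ij}\quad(i\ne j),\qquad J_{ii}=0,\qquad
\sigma_i^{t+1}=\sgn\Big(\sum_jJ_{ij}\sigma_j^t\Big).
\end{equation}
Almost surely no local field vanishes. The initial state is $\xi^1$ with a prescribed set of $\lfloor N(1-m_0)/2\rfloor$ neurons reversed. We study
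\begin{equation}
\hat m_t=\frac1N\sum_i\xi_i^1\sigma_i^t,\qquad \hat C_{tu}=\frac1N\sum_i\sigma_i^t\sigma_i^u .
\end{equation}

The order parameters form a triple $x=(m,C,G)$ indexed by times $t,u\ge0$. The sequence $m$ starts at $m_0$, the matrix $C$ is positive definite with unit diagonal, and $G$ is strictly lower triangular. Put
\begin{equation}
R=(I-G)^{-1},\qquad K=\alpha(R-I)-k^2G,\qquad D=\alpha RCR^\tp+k^2C. \label{kernels}
\end{equation}
Let $\sigma_0=\pm1$ have mean $m_0$, and let $\eta$ be an independent centered Gaussian sequence with covariance $D$. The effective neuron obeys
\begin{equation}
\sigma_{t+1}=\sgn\Big(m_t+\theta_t+\eta_t+\sum_{u<t}K_{tu}\sigma_u\Big). \label{neuron}
\end{equation}
It defines a new triple $\F(x)=(m',C',G')$ through
\begin{equation}
m'_t=\E\sigma_t,\qquad C'_{tu}=\E\sigma_t\sigma_u,\qquad G'_{tu}=\frac{\partial\,\E\sigma_t}{\partial\theta_u},\qquad\text{all at }\theta=0 .
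\end{equation}
The entries of $\F(x)$ up to time $t+1$ depend only on those of $x$ up to time $t$. Given $\sigma_0$, every finite sequence of later signs has positive probability, so $C'$ is positive definite. Hence the mean-field equation
\begin{equation}
x=\F(x) \label{mf}
\end{equation}
has exactly one solution.

\section{Results}
\label{results}

We use the notation
\begin{equation}
s=\sqrt{\alpha+k^2},\qquad \chi=\sqrt{\frac2\pi}\,\frac{e^{-1/(2s^2)}}{s},\qquad
\varepsilon=s+\frac{|\alpha-k^2|}{s^2}.
\end{equation}
In this section $(m,C,G)$ is the solution of Eq.~(\ref{mf}). We begin with fixed times, where the answer is the one expected from Refs.~\cite{coolen,eo}.

\begin{theorem}\label{th1}
Let $\alpha,k>0$, $m_0\in[-1,1]$ and $T$ be fixed. There is $c_T>0$ such that for large $N$, with probability at least $1-\exp(-N^{1/25})$, all the differences $|\hat m_t-m_t|$ and $|\hat C_{tu}-C_{tu}|$ with $t,u\le T$ are at most $N^{-c_T}$.
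\end{theorem}

The first two steps give $m_1=\erf(m_0/\sqrt{2s^2})$, $G_{10}=\sqrt{2/\pi}\,s^{-1}e^{-m_0^2/(2s^2)}$ and
\begin{equation}
m_2=\sum_\pm\frac{1\pm m_0}2\,
\erf\left(\frac{m_1\pm(\alpha-k^2)G_{10}}{\sqrt{2\,[s^2+\alpha G_{10}^2+2\alpha m_0m_1G_{10}]}}\right). \label{m2}
\end{equation}
These are the formulas of Ref.~\cite{singh}. Our main result concerns long times.

\begin{theorem}\label{th2}
There are absolute constants $\varepsilon_0,c>0$ such that the following holds whenever
\begin{equation}
\varepsilon\le\varepsilon_0,\qquad 4s\sqrt{\ln(1/s)}\le m_0\le1-\chi. \label{region}
\end{equation}

(a) For large $N$, with probability at least $1-\exp(-N^{1/25})$,
\begin{equation}
|\hat m_t-m_t|\le N^{-c},\qquad|\hat C_{tu}-C_{tu}|\le N^{-c}\qquad\text{for all }t,u\le N^c .
\end{equation}
On this event, the states at any two distinct times up to $N^c$ differ in at least $Ne^{-1/s^2}/\pi$ neurons.

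(b) There are numbers $m_\infty$, $C_\infty(\ell)$, $G_\infty(\ell)$ and $M$, none depending on $m_0$, such that for all $t\ge0$ and $\ell\ge1$
\begin{equation}
|m_t-m_\infty|+|C_{t+\ell,t}-C_\infty(\ell)|+|G_{t+\ell,t}-G_\infty(\ell)|\le M\,(1.1)^{-t}.
\end{equation}
Moreover $\sum_{\ell\ge1}4^\ell|G_\infty(\ell)|\le5\chi$.

(c) With absolute implied constants, uniformly in $\ell\ge1$,
\begin{equation}
1-m_\infty=[1+O(\varepsilon)]\,s^2\chi,\qquad
\frac{1-C_\infty(\ell)}2=\Big[\frac4{\pi^2}+O(\varepsilon)\Big]e^{-1/s^2}. \label{flip}
\end{equation}
\end{theorem}

Condition (\ref{region}) allows a fixed interval of ratios $k^2/\alpha$ around one, and it allows any fixed $m_0\in(0,1)$ once $s$ is small. For $\ell=1$, the second quantity in Eq.~(\ref{flip}) is the fraction of neurons that flip at each step.

The line $k^2=\alpha$ is singled out by the identity
\begin{equation}
K=(\alpha-k^2)G+\alpha G(R-I). \label{Ksplit}
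\end{equation}
On this line the leading self-interactions of the two parts of $J$ cancel, although $K$ does not vanish. The noise $\eta$ is almost constant in time, and its fluctuating part has size only $s^2\chi$. Condition (\ref{region}) makes $K$ small on this scale.

A less precise statement holds with no restriction on the time or on the ratio $k^2/\alpha$.

\begin{theorem}\label{th3}
There are absolute constants $s_0,M_0>0$ such that, if $\alpha,k>0$, $s\le s_0$ and $4s\sqrt{\ln(1/s)}\le m_0\le1$, then with probability tending to one as $N\to\infty$,
\begin{equation}
\sup_{t\ge3}\Big|\hat m_t-\erf\big(1/\sqrt{2s^2}\big)\Big|\le M_0\,\chi^{5/4}.
\end{equation}
\end{theorem}

Since $1-\erf(1/\sqrt{2s^2})\sim s^2\chi$ as $s\to0$, this fixes the retrieval error at all times $t\ge3$, including its prefactor. The proof is a union bound of the kind used in Ref.~\cite{kp}.

\section{Summary and Discussions}
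\label{summary}

For small $\alpha$, $k^2/\alpha$ near one, and initial overlaps satisfying (\ref{region}), the two-step calculation of Ref.~\cite{singh} extends to a rigorous description of $N^c$ steps. The limiting overlap is the same whether $t\to\infty$ after $N\to\infty$ or together with it, as long as $t\le N^c$. The overlap settles in a time independent of $N$, but no configuration is repeated during these $N^c$ steps. Fast convergence to a fixed point, proposed in Ref.~\cite{singh} as a sign of correct retrieval, therefore cannot serve that purpose for large networks in this region.

We have not optimized $\varepsilon_0$ or $c$, and Theorem~\ref{th2} is not claimed for the values $\alpha=0.1$, $k\le0.2$ simulated in Ref.~\cite{singh}. After $N^c$ steps we know only that the overlap stays within the bounds of Theorem~\ref{th3}. It remains open whether the flipping stops below a critical ratio $k^2/\alpha$, in analogy with the transition found numerically for the asymmetric spin glass \cite{eo}.

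\appendix

\section{Stability of the Order Parameter Equations}
\label{appA}

In this Appendix $\varepsilon$ is small, and the constants in $O(\cdot)$ and $\lesssim$ are absolute. We work up to an arbitrary finite time, on which no constant depends. We write $\Phi$ for the standard normal distribution function and set
\[
\kappa=s^6,\qquad\delta=s^2\chi,\qquad d=\chi\delta=\frac2\pi e^{-1/s^2}.
\]
Thus $s^2d=\delta^2$, and $\alpha$ is comparable to $s^2$.

We use two choices of weights:
\[
\text{(I)}\ \ \psi(j)=(1+j)^2,\ \ w_t=1;\qquad\qquad
\text{(II)}\ \ \psi(j)=4^j,\ \ w_t=(1.1)^{\max(t-t_0,0)},
\]
where $t_0\ge0$ is arbitrary. In both cases $\psi(i+j)\le\psi(i)\psi(j)$ and $w_t/w_u\le\psi(t-u)$ for $u\le t$. For a set $S$ of one or two times,
\begin{equation}
\sum_a\frac1{w_a\,\psi(\dist(a,S))}\lesssim\frac1{w_{\min S}}. \label{weights}
\end{equation}

Let $0\le m_0\le1$. Let $C^\circ$ be the symmetric matrix with $C^\circ_{t0}=m_0$ for $t\ge1$ and all other entries equal to one. Call a triple \emph{admissible} if
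\begin{gather}
|m_t-1|\le\kappa\ \ (t\ge1),\qquad|C_{tu}-C^\circ_{tu}|\le\kappa,\qquad C\succeq1.1\,d\,I,\nonumber\\
|G_{10}|\le\kappa,\qquad\sum_u\psi(t-u)|G_{tu}|\le5\chi\ \ (t\ge2). \label{adm}
\end{gather}
The admissible triples form a convex set, and admissibility for (II) implies admissibility for (I).

The largest $\psi$-weighted absolute row sum is a submultiplicative norm on lower triangular matrices. For an admissible triple, $G$ and $R-I$ are $O(\kappa)$ in this norm, and hence also in operator norm, by Schur's test. Equations (\ref{kernels}) and (\ref{Ksplit}) give
\begin{equation}
D\succeq1.05\,\delta^2I,\quad D_{tt}=s^2[1+O(\kappa)],\quad|K_{10}|\lesssim s^2\kappa,\quad
\sum_u\psi(t-u)|K_{tu}|\lesssim\varepsilon\delta\ \ (t\ge2). \label{KD}
\end{equation}

\subsection{The effective neuron at fixed slow field}

By (\ref{KD}) we may write $\eta=\eta'+\delta z$, where $z$ is standard white noise and $\eta'$ is independent with covariance $D'=D-\delta^2I\succeq D/21$. Put $y_a=m_a+\eta'_a+K_{a0}\sigma_0$. Then
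\[
\sigma_{a+1}=\sgn\Big(y_a+\sum_{1\le b<a}K_{ab}\sigma_b+\delta z_a\Big).
\]
Let $S=\{t\}$ or $S=\{u,t\}$, with $t\ge2$ and $1\le u<t$. Let $F(y,K)$ be the average of $\prod_{v\in S}\sigma_v$ over $z$, and let $F^\circ(y)=F(y,0)$. Write $\partial_a=\partial/\partial y_a$ and
\[
\omega_v=e^{-|y_{v-1}|/\delta},\qquad\omega=\sum_{v\in S,\ v\ge2}\omega_v .
\]

\begin{lemma}\label{chain}
For an admissible triple and $j=0,1,2$,
\begin{equation}
\sum_a\psi(\dist(a,S))\,\max_{\nabla_a}\sum_{b_1,\dots,b_j}
|\partial_{b_1}\cdots\partial_{b_j}\nabla_aF|\lesssim\frac{\omega}{\delta^{j+1}}, \label{deriv}
\end{equation}
where $\nabla_a$ ranges over $\partial_a$ and $\partial/\partial K_{ab}$, $1\le b<a$. If $1\in S$, derivatives taken in $y_0$ alone are omitted. For $F-F^\circ$ and $\nabla_a=\partial_a$, the bound holds with an extra factor $\varepsilon$. Furthermore,
\begin{equation}
|F-F^\circ|\lesssim\varepsilon\omega_t\ \ \text{for }S=\{t\},\qquad
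|\mathrm{Cov}(\sigma_t,\sigma_u\,|\,y)|\lesssim\frac{\varepsilon\omega_t}{\psi(t-u)}. \label{cov}
\end{equation}
\end{lemma}

\emph{Proof.} Fix $y$, put $\varsigma_{a+1}=\sgn y_a$ with $\sgn0=1$, and write $\sigma_v=\varsigma_v(1-2n_v)$ with $n_v\in\{0,1\}$. Replace $y$ by $y+\delta\theta$ and $K$ by $\zeta K$. The conditional probability that $n_{a+1}=1$ becomes
\[
\pi_a=\Phi(-|y_a|/\delta+l_a),\qquad
l_a=-\varsigma_{a+1}\Big(\theta_a+\frac\zeta\delta\sum_{1\le b<a}K_{ab}\varsigma_b(1-2n_b)\Big).
\]
Expand in monomials $\theta^\gamma\zeta^i\prod_{v\in B}n_v$, using $n_v^2=n_v$. Give such a monomial the weight
\[
r^{|\gamma|}\,(r'/\varepsilon)^i\,\max_{v\in B}\psi(a+1-v),
\]
where an empty maximum is one. The weighted sum of the absolute coefficients is a submultiplicative norm. By (\ref{KD}), $\|l_a\|\le2r$ if $r'$ is a small multiple of $r$. For $h\ge0$ we have $|\Phi'|\lesssim e^{-h}$ on the complex unit disc about $-h$. Cauchy's estimates therefore give, for a small absolute $r$,
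\[
\|\pi_a\|\le\Phi(-|y_a|/\delta)+O(r)\,\omega_{a+1}\le\min\{3/4,\,O(\omega_{a+1})\},\qquad
\|\Phi'(-|y_a|/\delta+l_a)\|\lesssim\omega_{a+1}.
\]
We take $\varepsilon\le r'$.

Let $S'\subset S$ be nonempty, with largest element $t'$. The average of $\prod_{v\in S'}n_v$ is computed by substituting $\pi_a$ for $n_{a+1}$, successively for $a=t'-1,\dots,0$. Measure the intermediate series in the same way, but with last factor $\max_{v\in B}\psi(\dist(v,S))$. Since
\[
\psi(\dist(v,S))\le\psi(\dist(a+1,S))\,\psi(a+1-v),
\]
a substitution multiplies the norm of the part containing $n_{a+1}$ by at most $\|\pi_a\|$. Let $\nu_a$ be the norm of that part without the $\psi$ factor. After the first substitution the total norm is $O(\omega_{t'})$. Each later one lowers it by at least $\psi(\dist(a+1,S))\nu_a/4$. Hence
\[
\sum_{a<t'-1}\psi(\dist(a,S))\,\nu_a\lesssim\omega_{t'} .
\]

The derivative $\nabla_a$ acts only on $\pi_a$. At $\zeta=1$ it replaces $\pi_a$ by $\pm\delta^{-1}\Phi'(-|y_a|/\delta+l_a)$, multiplied by $1$ or by $\sigma_b$. The remaining substitutions do not increase the norm without the $\psi$ factor. The result is a power series in $(\theta,\zeta)$ of norm $O(\nu_a/\delta)$, or $O(\omega_{t'}/\delta)$ if $a=t'-1$. Its coefficients of degree $j$ in $\theta$ give (\ref{deriv}). The terms containing $\zeta$ make up $F-F^\circ$, and at $\zeta=1$ they gain a factor $\varepsilon/r'$. The term $S'=\{1\}$ depends on $y_0$ alone, which explains the exception.

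The first bound in (\ref{cov}) follows from the undifferentiated series. For the second, take $S=\{t\}$ and $\theta=0$, and stop after eliminating $n_{u+1}$. This gives $\E(n_t\,|\,n_1,\dots,n_u)$. Every monomial with $B\neq\emptyset$ contains $\zeta$ and has $\psi$ factor at least $\psi(t-u)$. \hfill$\square$

We next average over $\eta'$. For $t\ge2$ and any value of $\sigma_0$ in $[-1,1]$, the variable $y_{t-1}$ is Gaussian with mean $1+O(\kappa)$ and variance $s^2[1+O(\kappa)]$. Its density at the point $\delta h$ is at most $(\chi/2)\exp O(s^4+\chi|h|)$, and equals $(\chi/2)\exp O(s^4+\chi|h|+dh^2)$. Consequently, for each fixed nonzero $g$ with $0\le g(h)\lesssim e^{-|h|}$,
\begin{equation}
\E\,g(y_{t-1}/\delta)=[1+O(s)]\,\frac d2\int g,\qquad\text{and in particular}\quad\E\omega\lesssim d. \label{avg}
\end{equation}
For $t=1$ the corresponding lower bound holds, because $0\le m_0\le1$.

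Derivatives in certain directions cost much less than $1/\delta$. For a vector $b$ let $|b|_C^2=b^\tp Cb$, and let $\partial_{[b]}=\sum_ab_a\partial_a$. If $\Psi(y)$ is smooth with bounded derivatives and $|\Psi|\le\omega$, then
\begin{equation}
|\E\,\partial_{[RCb]}\Psi|\lesssim\frac d{s^2}|b|_C,\qquad
|\E\,\partial_{[RCb]}\partial_{[RCb']}\Psi|\lesssim\frac d{s^4}|b|_C|b'|_C. \label{cheap}
\end{equation}
Indeed, Gaussian integration by parts replaces the derivatives by the factor $Z_b$ or $Z_bZ_{b'}-\E Z_bZ_{b'}$, where $Z_b=(RCb)^\tp D'^{-1}\eta'$. Since $D'\succeq\alpha RCR^\tp/21$, the standard deviation of $Z_b$ is $O(|b|_C/s)$. Given $y_{v-1}$, a standard normal variable that is linear in $\eta'$ has mean $O((1+|y_{v-1}|)/s)$ and variance at most one. The density bound above now gives (\ref{cheap}).

\subsection{Invariance and contraction}

\begin{lemma}\label{invariant}
Under (\ref{region}), the solution of Eq.~(\ref{mf}) satisfies (\ref{adm}) for the weights (II), with $\kappa$, $1.1d$, $5\chi$ improved to $\kappa/2$, $1.12d$, $4.5\chi$.
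\end{lemma}

\emph{Proof.} By induction on time, it suffices to prove the improved bounds for $\F(x)$ when $x$ is admissible. We have $1-m'_1\le s^8$ and $0\le G'_{10}\le s^7$. For $t\ge2$, (\ref{KD}) gives
\begin{equation}
1-m'_t=2\Phi\big(-[1+O(\kappa)]/s\big)=[1+O(s)]\,s^2\chi. \label{mt}
\end{equation}
The entrywise bounds on $m'$ and $C'$ follow.

For $S=\{t\}$ we have $G'_{ta}=\E\partial_aF$ and $F^\circ=2\Phi(y_{t-1}/\delta)-1$. By (\ref{avg}), $F^\circ$ contributes $[1+O(s)]\chi$, at $a=t-1$ only. By Lemma~\ref{chain}, the rest has weighted sum $O(\varepsilon d/\delta)=O(\varepsilon\chi)$. Since $\psi(1)=4$, the weighted row sum is at most $4.5\chi$.

For the lower bound on $C'$, let $U=\sum_{t\ge0}b_t\sigma_t$. Then
\[
\E U^2\ge\E\,\mathrm{Var}(U\,|\,\eta',\sigma_0)+\mathrm{Var}\,\E(U\,|\,\sigma_0).
\]
Consider the matrix $\E\,\mathrm{Cov}(\sigma_t,\sigma_u|y)$, $t,u\ge1$. By (\ref{cov}), (\ref{avg}) and $\int4\Phi(1-\Phi)=4/\sqrt\pi$, its diagonal entries are at least $[2/\sqrt\pi-O(\varepsilon)]d$. Its other entries are $O(\varepsilon d/\psi(|t-u|))$. Since $2/\sqrt\pi>1.128$, the first term is at least $1.125\,d\sum_{t\ge1}b_t^2$.

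The second term equals $(1-m_0^2)(b_0+\sum_{t\ge2}b_tq_t)^2$, where $2q_t=\E(\sigma_t|\sigma_0=1)-\E(\sigma_t|\sigma_0=-1)$. Interpolating in $\sigma_0$ and using (\ref{deriv}) gives $|q_t|\lesssim\chi\sum_{a<t}|K_{a0}|/\psi(t-a)$, so $\sum_t|q_t|\lesssim\chi$. As $1-m_0^2\ge\chi$, the second term is at least $\chi b_0^2/2-O(\chi^3)\sum_{t\ge1}b_t^2$. Since $\chi^3\ll d\ll\chi$, we obtain $C'\succeq1.12\,dI$. \hfill$\square$

For the difference $\dot x=(\dot m,\dot C,\dot G)$ of two triples with the same $m_0$, define
\begin{equation}
\|\dot x\|=\max\Big\{\sup_t\frac{w_t|\dot m_t|}d,\ \ \sup_{u<t}\frac{w_u|\dot C_{tu}|}d,\ \
\sup_t\frac{w_t}\chi\sum_u|\dot G_{tu}|,\ \ \sup_{t,u}\frac{w_t|(\dot GC^\circ)_{tu}|}{\kappa\chi}\Big\}. \label{norm}
\end{equation}
The last entry measures the response to a nearly constant field, which must be controlled more accurately than the individual responses.

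\begin{lemma}\label{contraction}
Let $0\le m_0\le1$, and let $x,\tilde x$ be admissible up to time $T$, for either choice of weights. Then $\|\F(x)-\F(\tilde x)\|\le0.9\,\|x-\tilde x\|$, where the left side is taken up to time $T+1$.
\end{lemma}

\emph{Proof.} The entries of $\F(x)$ up to time $1$ do not depend on $x$. For the others we differentiate along the segment joining the two triples. We denote the derivative by a dot and normalize it so that $\|\dot x\|=1$.

\emph{Variation of the kernels.} We have $\dot R=R\dot GR$. Row $a$ of $\dot R$ has absolute sum $O(\chi/w_a)$, and row $a$ of $\dot R-\dot G$ has absolute sum $O(\kappa\chi/w_a)$. The last entry of (\ref{norm}) then gives $|(\dot RC)_{ab}|\lesssim\kappa\chi/w_a$. Writing $\dot R_a$ for row $a$, regarded as a vector, we find
\begin{equation}
\sum_b|\dot K_{ab}|\lesssim\frac{\varepsilon\delta}{w_a},\qquad|\dot R_a|_C\lesssim\frac{s^3\chi}{w_a}. \label{dots}
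\end{equation}
Further, $\dot D=B+\alpha(\dot RCR^\tp+RC\dot R^\tp)$, where $B=\alpha R\dot CR^\tp+k^2\dot C$ satisfies
\begin{equation}
B_{ab}=s^2\dot C_{ab}+O\Big(\frac{\kappa\delta^2}{w_{\min(a,b)}}\Big),\qquad
s^2|\dot C_{ab}|\le\frac{\delta^2}{w_{\min(a,b)}},\qquad\dot C_{aa}=0. \label{B}
\end{equation}
Gaussian interpolation gives
\begin{gather}
(\E F)^{\displaystyle\cdot}=\E\,\mathcal LF+\alpha\sum_a\E\,\partial_{[RC\dot R_a]}\partial_aF, \label{interp}\\
\mathcal L=\sum_a\dot m_a\partial_a+\sum_{a,b}\dot K_{ab}\frac\partial{\partial K_{ab}}+\frac12\sum_{a,b}B_{ab}\partial_a\partial_b,\nonumber
\end{gather}
where $\partial/\partial K_{a0}$ means $\sigma_0\partial_a$. Since $\dot m_0$, $B_{00}$ and $\dot R_0$ vanish, no derivative in $y_0$ alone occurs.

\emph{Overlaps and correlations.} Put $w=w_{\min S}$. By (\ref{weights}), (\ref{deriv}), (\ref{cheap}) and (\ref{dots}), the last sum in (\ref{interp}) is at most a constant times
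\[
s^2\cdot\frac d{s^2}\cdot\frac{s^3\chi}{\delta\,w}=\frac{sd}w .
\]
Lemma~\ref{chain}, (\ref{dots}) and (\ref{B}) give
\[
\mathcal LF=\frac{s^2}2\sum_{a\ne b}\dot C_{ab}\,\partial_a\partial_bF^\circ+O(\varepsilon\omega/w).
\]
For $S=\{t\}$ the displayed sum vanishes. Thus $\dot m'_t$ is $O(\varepsilon d/w_t)$, and so is $\dot C'_{t0}$, by conditioning on $\sigma_0$.

For $S=\{u,t\}$ only the pair $\{u-1,t-1\}$ contributes. Now $\E\partial_{u-1}\partial_{t-1}F^\circ$ is four times the joint density at the origin of $y_{u-1}+\delta z_{u-1}$ and $y_{t-1}+\delta z_{t-1}$. By (\ref{avg}), this density is at most $[1+O(s)](\chi/2)/(\sqrt{2\pi}\,\delta)$. Since $w_u\le1.1\,w_{u-1}$,
\[
\frac{w_u|\dot C'_{tu}|}d\le1.1\sqrt{\frac2\pi}+O(\varepsilon)\le0.9 .
\]

\emph{Responses.} Take $S=\{t\}$ and a fixed vector $e$. Then $(G'e)_t=\E\partial_{[e]}F$, and (\ref{interp}) holds with $\partial_{[e]}F$ in place of $F$. By Lemma~\ref{chain} the extra derivative costs a factor $|e|_\infty/\delta$ in the estimates above. Hence
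\[
w_t|(\dot G'e)_t|\lesssim\varepsilon\chi|e|_\infty ,
\]
and the third entry of the norm is $O(\varepsilon)$.

For the fourth entry it suffices to consider the columns $u=0,1$ of $C^\circ$, because all later columns equal column $1$. Column $u$ of $C^\circ$ differs from column $u$ of $RC$ by $O(\kappa)$ in each entry. This difference contributes $O(\varepsilon\kappa\chi/w_t)$. When $e$ is column $u$ of $RC$ itself, we apply the first bound in (\ref{cheap}) to $\mathcal LF$ and the second to $\partial_aF$. This gives
\[
w_t|(\dot G'e)_t|\lesssim\frac{\varepsilon d}{s^2}+s^2\cdot\frac d{s^4}\cdot\frac{s^3\chi}\delta\lesssim\varepsilon\chi^2 .
\]
As $\chi\le\kappa$, the fourth entry is $O(\varepsilon)$ too. Integration along the segment completes the proof. \hfill$\square$

\subsection{The stationary state}

\emph{Proof of Theorem~\ref{th2}(b).} We use the weights (II). Here $M$ denotes constants that depend only on $\alpha$ and $k$. Let $x$ be the solution and let $t_0\ge2$. Define $\bar x$ by replacing $m_{t_0}$ by $1$, and $G_{tu}$ by $0$ whenever $u\le t_0\le t$. This triple is admissible. By the exponential decay in (\ref{adm}), $\|x-\bar x\|\le M$ for the weights starting at $t_0$. Lemma~\ref{contraction} gives $\|x-\F(\bar x)\|\le M$.

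Let $\mathcal S$ discard the times before $t_0$, rename $t_0$ as $0$, and reset the initial overlap to $1$. Let $\F_1$ be the map for $m_0=1$. Both $\mathcal Sx$ and $\mathcal S\bar x$ are admissible for $m_0=1$. After the shift we use the weights $w_t=(1.1)^t$. The shift increases the norm of a difference by at most a factor $1/\kappa$.

For $\bar x$, the matrices $R$ and $K$ do not connect the three blocks $t<t_0$, $t=t_0$ and $t>t_0$. The spins after time $t_0$ therefore obey the same recursion as the spins after time $0$ for $\mathcal S\bar x$, and no earlier spin enters it. So $\mathcal S\F(\bar x)$ and $\F_1(\mathcal S\bar x)$ agree except in the entries $C_{t0}$, which have weight one. Applying Lemma~\ref{contraction} once more, to $\mathcal Sx$ and $\mathcal S\bar x$, we get
\[
\|\mathcal Sx-\F_1(\mathcal Sx)\|\le M .
\]
Let $\tilde{\mathcal S}\tilde x$ come from any other shift and any other initial overlap satisfying (\ref{region}). On every finite time interval,
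\[
\|\mathcal Sx-\tilde{\mathcal S}\tilde x\|\le2M+0.9\,\|\mathcal Sx-\tilde{\mathcal S}\tilde x\| ,
\]
so this distance is at most $20M$. Thus $m_t$, $C_{t+\ell,t}$ and $G_{t+\ell,t}$ are Cauchy sequences in $t$, with rate $(1.1)^{-t}$ uniformly in $\ell$, and their limits do not depend on $m_0$. The bound on $G_\infty$ follows from (\ref{adm}). \hfill$\square$

\emph{Proof of Theorem~\ref{th2}(c).} The first formula is (\ref{mt}). Let $\Delta=1-C_\infty(\ell)$, so that $1.1d\le\Delta\le\kappa$. By (\ref{KD}), dropping the self-interaction from Eq.~(\ref{neuron}) changes a given late spin with probability $O(\varepsilon d)$.

As $t\to\infty$, the two fields $m_t+\eta_t$ and $m_{t+\ell}+\eta_{t+\ell}$ acquire equal means $1+O(\kappa)$ and equal variances $s^2[1+O(\kappa)]$. In this limit $R$ is a convolution whose kernel is within $O(\chi)$ of the identity in $\ell^1$. The difference $Y$ of the two fields therefore has variance $2s^2\Delta[1+O(\chi)]\lesssim s^8$. It is independent of their half-sum, whose density at a point $h$ is $(\chi/2)\exp O(s^4+(|h|+h^2)/s^2)$. The two signs differ exactly when the half-sum is smaller than $|Y|/2$ in absolute value. Hence
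\[
\Delta=[1+O(s)]\,\chi\,\E|Y|+O(\varepsilon d)=[1+O(s)]\,2\sqrt{d\Delta/\pi}+O(\varepsilon d).
\]
Since $\Delta\ge1.1d$, this gives $\Delta=[4/\pi+O(\varepsilon)]d$, which is (\ref{flip}). \hfill$\square$

\section{Order Parameters of the Finite Network}
\label{appB}

Here $\alpha,k>0$ and $m_0$ are arbitrary, and $T\le N^{c_0}$ for a small absolute $c_0>0$. We assume that, for some $\lambda>0$ independent of $N$, the solution $x$ of Eq.~(\ref{mf}) satisfies
\begin{equation}
C\succeq2\lambda I,\qquad\|G\|_{\rm op},\ \|R\|_{\rm op}\le\frac1{2\lambda}\qquad\text{up to time }T. \label{regular}
\end{equation}
Implied constants, and $c'>0$, may now depend on $\alpha,k,\lambda$. Exponents, including those in $T^{O(1)}$, are absolute. We put
\[
\beta=1/100,\qquad\rho=N^{-1/8},\qquad\rho'=N^{-1/10}.
\]
Multiplying each neuron by $\xi_i^1$, we may assume that $\xi^1=\mathbf 1$. Let $X$ be the $N\times(p-1)$ matrix of the other patterns, divided by $\sqrt N$. Then
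\[
J\sigma^t=\hat m_t\mathbf 1-(p/N)\sigma^t+XX^\tp\sigma^t+kA\sigma^t .
\]

\subsection{Comparison with Gaussian patterns}

Let $W^t$ and $W'^t$ be independent standard Gaussian vectors. We introduce an auxiliary network with $\tau^0=\sigma^0$ and
\begin{equation}
v^t=X^\tp\tau^t+\rho W^t,\qquad
h^t=\hat m_t\mathbf 1-(p/N)\tau^t+Xv^t+kA\tau^t+\rho W'^t. \label{aux}
\end{equation}
For this network the hats refer to $\tau$. We set $\tau_i^{t+1}=\sgn h_i^t$ if $|h_i^t|>\rho'$, and otherwise choose $\tau_i^{t+1}$ by a fair coin.

Fix a tolerance $\vartheta\ge N^{-1/2}$ with $T\vartheta\to0$. Read the record $v^0,h^0,\tau^1,v^1,\dots,\tau^T$ in order. Stop at the first entry for which either $|v^t|_4>N^{1/2-3\beta/4}$, or one of $\hat m_t$, $\hat C_{tu}$ differs from $m_t$, $C_{tu}$ by more than $\vartheta$. Let $\mathcal B$ be the event that a stop occurs, and let $Q$ be the number of coins tossed up to the stop or the end of the record. Before the stop, $\hat C\succeq\lambda I$. A subscript $\mathrm g$ will indicate that the entries of $X$ are replaced by independent centered Gaussians of variance $1/N$.

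\begin{lemma}\label{compare}
The probability that an overlap or correlation of the original network deviates from its mean-field value by more than $\vartheta$ up to time $T$ is at most
\[
2NTe^{-c'N^{1/20}}+\exp[O(T^2N^{1-3\beta})]\;\Prob_{\rm g}(\mathcal B)^{1/2}.
\]
\end{lemma}

\emph{Proof.} \emph{Step 1: guessing the trajectory.} If $\tau^t=\sigma^t$, then $h^t-J\sigma^t=\rho(XW^t+W'^t)$. Except with probability $2NTe^{-c'N^{1/20}}$, all coordinates of these vectors are at most $\rho'$ in absolute value. In that case the auxiliary network copies the original one provided that each coin falls the right way. It thus suffices to bound $\E[2^Q1_{\mathcal B}]$.

\emph{Step 2: a density bound.} Let $W$ be a standard Gaussian vector, $\epsilon$ a fair sign and $Z$ a standard normal variable, all independent. For any vector $a$, the density of $W+\epsilon a$ is everywhere at most $e^{O(|a|^4)}$ times that of $W+Za$. It is enough to check this in one dimension. There the logarithm of the ratio at the point $q/a$ is at most
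\[
\ln\cosh q-\frac{q^2}{2(1+a^2)} .
\]
For small $|a|$ this is $O(a^4)$, because $q^2/2-\ln\cosh q$ is at least a constant times $\min(q^2,q^4)$. For the remaining $a$, use $\ln\cosh q\le|q|$.

Convolution preserves such bounds. We may therefore replace all the signs in $W+\sum_j\epsilon_ja_j$ by Gaussians at the cost of a factor $\exp O(\sum_j|a_j|^4)$. If $W$ has a nonsingular covariance $\Gamma$, the same holds with $|a|^2=a^\tp\Gamma^{-1}a$.

\emph{Step 3: application to a record.} Fix a stopped record. Given $X$ and $A$, its density is $2^{-Q}$ times a product of Gaussian densities of the noises. After averaging, it is therefore $2^{-Q}$ times the joint density, at the recorded values, of the right sides of (\ref{aux}), in which $\tau^t$ and $v^t$ are now \emph{fixed} vectors. These right sides are affine in $X$, with a Gaussian part coming from $A,W,W'$.

Let $\Pi$ be the projection on the span of those $\tau^t$ for which $h^t$ is recorded. Their Gram matrix is at least $N\lambda I$, so $\Pi_{ii}\le T/(\lambda N)\lesssim\rho^2$. In orthonormal bases the block $(I-\Pi)A\Pi$ has independent entries, and it is independent of $\Pi A\Pi$. The Gaussian part of $(h^t)_t$ thus has covariance at least $[k^2\lambda(I-\Pi)+\rho^2\Pi]\otimes I$.

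The sign $\sqrt NX_{i\mu}$ enters $v_\mu^t$ with coefficient $\tau_i^t/\sqrt N$, and $h_i^t$ with coefficient $v_\mu^t/\sqrt N$. In the metric of Step 2 its coefficient vector satisfies
\[
|a_{i\mu}|^2\lesssim\frac T{N\rho^2}+\frac1N\sum_t(v^t_\mu)^2 .
\]
Only vectors $v^t$ that passed the stopping test occur in this sum. Therefore
\[
\sum_{i,\mu}|a_{i\mu}|^4\lesssim\frac{T^2}{\rho^4}+\frac TN\sum_t|v^t|_4^4\lesssim T^2N^{1-3\beta}.
\]
Integrating over the stopped records and using the Cauchy--Schwarz inequality, we obtain
\[
\E[2^Q1_{\mathcal B}]\le\exp[O(T^2N^{1-3\beta})]\,\big(\E_{\rm g}4^Q\big)^{1/2}\,\Prob_{\rm g}(\mathcal B)^{1/2}.
\]

\emph{Step 4: the number of coins.} Suppose that no stop has occurred before $h^t$. Condition on $X$, on the noises, on the earlier coins and on $A\tau^u$ for $u<t$. Then $h^t$ is a fixed vector plus $b(I-\Pi_t)g$. Here $g$ is standard Gaussian, $b\ge k\sqrt\lambda$, and $\Pi_t$ projects on the span of $\tau^0,\dots,\tau^t$.

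On any set of $j\ge N^{1-3\beta}$ sites, the covariance of $(I-\Pi_t)g$ has the eigenvalue one with multiplicity at least $j-T\ge j/2$. If $|h_i^t|\le\rho'$ on all these sites, the projection on that eigenspace lies in a given ball of radius $O(\rho'\sqrt j)$. This has probability at most $[O(\rho')]^{j/2}$. So the probability of tossing at least $j$ coins at this step is at most $(eN/j)^j[O(\rho')]^{j/2}\le8^{-j}$. Successive conditioning gives $\E_{\rm g}4^Q\le\exp O(TN^{1-3\beta})$. \hfill$\square$

\subsection{Calculation for Gaussian patterns}

Now $X$ is Gaussian, and we run the auxiliary network up to time $T$ without stopping. Gram--Schmidt orthogonalization gives
\[
\tau^t=\sqrt N\sum_{j\le t}L_{tj}e_j,\qquad v^t=\sqrt N\sum_{j\le t}L'_{tj}f_j,\qquad\hat C=LL^\tp .
\]
In case of linear dependence we choose the new orthonormal vector as a function of the past.

Reveal $X^\tp e_0,Xf_0,Ae_0,X^\tp e_1,\dots$ in this order. At each stage the undetermined component of the new product is a fresh Gaussian vector. We complete it with independent Gaussians in the determined directions. This produces independent standard Gaussian vectors $g_t\in\mathbb R^{p-1}$ and $g'_t,g''_t\in\mathbb R^N$, each independent of what precedes it, such that
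\begin{align}
X^\tp\tau^t&=\sum_{j\le t}L_{tj}\bar g_j+N^{-1/2}\sum_{u<t}(\tau^t\cdot\bar g'_u)f_u,\nonumber\\
Xv^t&=\sum_{j\le t}L'_{tj}\bar g'_j+N^{-1/2}\sum_{u\le t}(v^t\cdot\bar g_u)e_u,\label{cond}\\
A\tau^t&=\sum_{j\le t}L_{tj}\bar g''_j-N^{-1/2}\sum_{u<t}(\tau^t\cdot\bar g''_u)e_u.\nonumber
\end{align}
The bar removes from $g_t$ its projection on $f_0,\dots,f_{t-1}$, and from $g'_t$ and $g''_t$ their projections on $e_0,\dots,e_t$.

We define an event $\mathcal E$ by two requirements.

(i) The removed projections and the vectors $\rho W^t,\rho W'^t$ have length at most $N^{1/2-\beta}$. Also $|g_t|_4\le N^{1/2-\beta}$, $|g_t\cdot g_u/N-\alpha1_{t=u}|\le N^{-\beta}$ and $|g'_t|^2,|g''_t|^2\le2N$. By standard Gaussian and chi-square tail bounds, this fails with probability at most $e^{-c'N^{1-2\beta}}$.

(ii) Take any vector $\mu$, lower triangular $P,P'$ and strictly lower triangular $K$. At site $i$, run the recursion
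\begin{equation}
H_t=\mu_t+\sum_{u\le t}(P_{tu}g'_{u,i}+P'_{tu}g''_{u,i})+\sum_{u<t}K_{tu}S_u,\qquad
S_{t+1}=\sgn H_t,\qquad S_0=\sigma_i^0, \label{site}
\end{equation}
with $\sgn0=1$. Consider the events $\{S_t=1\}$, $\{S_t=S_u\}$, $\{|H_t|\le r\}$, $\{\pm S_tg'_{u,i}>r\}$ and $\{\pm S_tg''_{u,i}>r\}$. We require their frequencies over the sites to be within $N^{-\beta}$ of their expectations, simultaneously for all $(\mu,P,P',K,r)$.

On $N$ sites these events are determined by the signs of $O(NT2^T)$ affine functions of $O(T^2)$ parameters. They therefore pick out at most $\mathcal N=\exp O(T^3\ln N)$ subsets. The Vapnik--Chervonenkis inequality \cite{vc}, whose proof by symmetrization needs only independence of the sites, bounds the failure probability by $8\mathcal N\exp(-N^{1-2\beta}/32)$. Thus
\begin{equation}
\Prob_{\rm g}(\mathcal E^c)\le e^{-c'N^{1-2\beta}}. \label{good}
\end{equation}
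On $\mathcal E$ the site averages of $S_tg'_{u,i}$ and $S_tg''_{u,i}$ are within $O(N^{-\beta/2})$ of their expectations. To see this, integrate over $0<r<N^{\beta/2}$ and bound the remainder by the second moments in (i).

Define
\[
\Theta_{tu}=1_{u<t}\frac{\tau^t\cdot g'_u}N,\qquad\Theta'_{tu}=1_{u\le t}\frac{v^t\cdot g_u}N,\qquad
\Theta''_{tu}=1_{u<t}\frac{\tau^t\cdot g''_u}N,\qquad\hat G=\Theta L'^{-1}.
\]
Row $t$ of $\hat G$ needs $L'$ to be invertible only up to time $t-1$. Let $\hat R=(I-\hat G)^{-1}$, and let $\hat x=(\hat m,\hat C,\hat G)$, with its initial overlap reset to $m_0$.

\begin{lemma}\label{closure}
Suppose that $\mathcal E$ holds, that $t<T$, and that up to time $t$ the matrix $\hat G$ is defined, $\hat C\succeq\lambda I$ and $\|\hat G\|_{\rm op},\|\hat R\|_{\rm op}\le1/\lambda$. Then, for large $N$, we have $|v^t|_4\le N^{1/2-3\beta/4}$, the matrix $\hat G$ is defined up to time $t+1$, and every entry of $\hat x-\F(\hat x)$ up to time $t+1$ is $O(T^{O(1)}N^{-\beta/8})$.
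\end{lemma}

\emph{Proof.} Call a vector small if its length is $O(T^{O(1)}N^{1/2-\beta})$. Matrices act on the time index. The first line of (\ref{cond}) gives $v=Lg+\hat Gv+\text{small}$ up to time $t$, and hence
\[
v=\hat RLg+\text{small}.
\]
This yields the bound on $|v^t|_4$. By (i) it also shows that $L'L'^\tp-\alpha\hat R\hat C\hat R^\tp$ and $\Theta'-\alpha\hat RL$ have entries $O(T^{O(1)}N^{-\beta})$. In particular $L'$ has a bounded inverse up to time $t$.

The other two lines of (\ref{cond}) read $Xv=L'g'+\Theta'L^{-1}\tau+\text{small}$ and $A\tau=Lg''-\Theta''L^{-1}\tau+\text{small}$. Therefore
\[
h=\hat m\mathbf 1+L'g'+kLg''+\hat K\tau+\text{small},\qquad\hat K=\alpha(\hat R-I)-k\Theta''L^{-1}.
\]

Compare $\tau$ with the recursion (\ref{site}) for the parameters $(\hat m,L',kL,\hat K)$. These parameters are random, which is allowed because (ii) is uniform. Put $r=N^{-\beta/2}\ge2\rho'$. If the two first disagree at site $i$ at time $u+1$, then either $|H_u|\le r$, or coordinate $i$ of a small vector exceeds $r/2$ in absolute value. For fixed parameters the first event has probability $O(r)$, since $H_u$ contains an independent Gaussian of variance at least $k^2\lambda$. The second concerns a fraction $O(T^{O(1)}N^{-\beta})$ of the sites. So the two processes agree up to time $t+1$ outside a fraction $O(T^{O(1)}N^{-\beta/2})$ of the sites.

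Write $\approx$ for entrywise equality up to $O(T^{O(1)}N^{-\beta/4})$. Let $(m^S,C^S,G^S)$ be the means, correlations and responses of (\ref{site}), with the parameters held fixed and $S_0$ of mean $m_0$. By (ii), the Cauchy--Schwarz inequality and Gaussian integration by parts,
\[
\hat m\approx m^S,\qquad\hat C\approx C^S,\qquad\Theta\approx G^SL',\qquad\Theta''\approx kG^SL .
\]
It follows that $\hat G\approx G^S$ and $\hat K\approx\alpha(\hat R-I)-k^2\hat G$. The noise in (\ref{site}) has covariance $L'L'^\tp+k^2\hat C\approx\alpha\hat R\hat C\hat R^\tp+k^2\hat C$. Thus (\ref{site}) is the process that defines $\F(\hat x)$, with slightly changed parameters.

It remains to bound the effect of this change. Consider two processes of the form (\ref{neuron}), with noise covariances at least $k^2\lambda I$, whose parameters $(\mu,D,K)$ differ entrywise by at most $\iota\le1$. The laws of $(S_0,H)$ differ by $O(T^{O(1)}\iota)$ in total variation. For the change of $D$ this follows from the relative entropy of two Gaussians and Pinsker's inequality. For the change of $(\mu,K)$, write $D=\Lambda\Lambda^\tp$ with $\Lambda$ lower triangular. Then $\Lambda^{-1}H$ is white noise plus the adapted drift $\Lambda^{-1}(\mu+KS)$, and the relative entropy is half the mean square change of this drift. Finally, the response equals $\E[S(H-\mu-KS)^\tp]D^{-1}$. By the Cauchy--Schwarz inequality, the means, correlations and responses all change by $O(T^{O(1)}\sqrt\iota)$. \hfill$\square$

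\subsection{Completion of the proofs}

\emph{Proof of Theorem~\ref{th1}.} For fixed $T$, (\ref{regular}) holds for some $\lambda$. The last paragraph shows that $\F$ is H\"older continuous near $x$. On $\mathcal E$, Lemma~\ref{closure} and induction on time therefore give $\hat x-x=O(N^{-2c_T})$ entrywise, for some $c_T>0$. Take $\vartheta=N^{-c_T}$. Then no stop occurs on $\mathcal E$, and the result follows from Lemma~\ref{compare} and (\ref{good}). \hfill$\square$

\emph{Proof of Theorem~\ref{th2}(a).} By Lemma~\ref{invariant}, (\ref{regular}) holds with $\lambda=d/2$ for every $T$. Take $T=\lfloor N^c\rfloor$ and $\vartheta=N^{-c}$, with $c$ a small absolute constant. Let $E_t$ be the norm (\ref{norm}) of $\hat x-x$ up to time $t$, for the weights (I). We claim that on $\mathcal E$,
\[
E_t\le10N^{-\beta/10}\qquad(t\le T).
\]
We have $E_0=0$. Suppose that the bound holds at time $t<T$. Since $T^2E_t\to0$, the margins in Lemma~\ref{invariant} make $\hat x$ admissible for (I) up to time $t$, and the hypotheses of Lemma~\ref{closure} hold. For small $c$ and large $N$, that lemma gives $\|\hat x-\F(\hat x)\|\le N^{-\beta/10}$ up to time $t+1$. By Lemma~\ref{contraction},
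\[
E_{t+1}\le N^{-\beta/10}+0.9\,E_t\le10N^{-\beta/10}.
\]
This proves the claim, so no stop occurs on $\mathcal E$. Since $T^2N^{1-3\beta}=o(N^{1-2\beta})$, Lemma~\ref{compare} and (\ref{good}) give the stated probability.

Finally, $C\succeq1.1\,dI$ implies $1-C_{tu}\ge1.1d$ for $t\ne u$. The fraction of neurons that differ at these times is then at least $0.55d-N^{-c}\ge d/2=e^{-1/s^2}/\pi$. \hfill$\square$

\section{Estimate of the Overlap at All Times}
\label{appC}

\emph{Proof of Theorem~\ref{th3}.} Constants are again absolute, and $\xi^1=\mathbf 1$. Put $\gamma=s^2\chi$ and $J'=XX^\tp-\frac{p-1}NI+kA$. Let $u,v\in\{0,\pm1\}^N$ have at most $\gamma N$ nonzero entries each. Then $u^\tp J'v$ is a sum of at most $s^2N$ independent centered variables of subexponential norm $O(\gamma)$ and a Gaussian of variance $O(s^2\gamma^2N)$. By Bernstein's inequality,
\[
\Prob(|u^\tp J'v|>q)\le4\exp\Big[-c'\min\Big(\frac{q^2}{s^2\gamma^2N},\frac q\gamma\Big)\Big].
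\]
Since $\gamma\ln(1/\gamma)\lesssim\chi$, there are $e^{O(\chi N)}$ such pairs. With probability tending to one, $|u^\tp J'v|\lesssim\chi^{3/2}N$ for all of them.

Suppose that $j$ coordinates of $J'v$ exceed $\chi^{1/4}$ in absolute value. Choose for $u$ their signs on $\min(j,\lfloor\gamma N\rfloor)$ of these sites. As $\chi^{5/4}\ll\gamma$, we obtain $j\lesssim\chi^{5/4}N$.

Any state with at most $\gamma N$ errors has the form $\sigma=\mathbf 1-2v$, and $J\sigma-J\mathbf 1=-2J'v+O(\gamma)$ in each coordinate. Apart from $O(\chi^{5/4}N)$ sites, the signs of $J\sigma$ and $J\mathbf 1$ can therefore differ only where $|(J\mathbf 1)_i|\le3\chi^{1/4}$.

By the central limit theorem, any two coordinates of $J\mathbf 1$ converge jointly to independent Gaussians of mean $1$ and variance $s^2$. By exchangeability and Chebyshev's inequality, their empirical distribution converges in probability to this Gaussian law. That law gives mass $O(\chi^{5/4})$ to $[-3\chi^{1/4},3\chi^{1/4}]$. Hence, with probability tending to one, \emph{every} state with error fraction at most $\gamma$ is mapped to a state with error fraction
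\[
\Phi(-1/s)+O(\chi^{5/4})=[1/2+O(s)]\,\gamma<\gamma .
\]
The assumption on $m_0$ gives $1-m_1\le s^8$ and $G_{10}\le s^7$. Equation (\ref{m2}) then gives $(1-m_2)/2=[1/2+O(s)]\gamma$. By Theorem~\ref{th1}, $\sigma^2$ has error fraction at most $\gamma$ with probability tending to one. Induction on $t$ completes the proof. \hfill$\square$

\end{document}
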